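# COMPOSITE KERNEL ESTIMATION: THE EXACT RATE AS A FUNCTION OF THE NUMBER OF BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper has three aims. All concern the combination of $m$ Nadaraya–Watson estimators at an interior point of a $d$-dimensional design. The regression function has Hölder smoothness $s>1$, the design density is bounded away from zero and has Hölder smoothness $\gamma\ge0$, and the errors are normal. First, for kernels of the form $(1-\|u\|^a)_+^\kappa$ with integer $\kappa$, deterministic bandwidths, and $m$ above a constant, the minimax mean squared error over all rules of combination is shown to be of order
$$\max\left\{n^{-\frac{2s}{2s+d}},\ n^{-\frac{2g}{2g+d}}\,m^{-\frac{d(s-1)}{s(2g+d)}}\right\},\qquad g=\gamma+1 .$$
The rules may use the whole design, and the lower bound holds for every radial kernel. Second, for the same family of kernels and $\gamma>0$, choosing the bandwidths sequentially is shown to replace $m$ by $m\log n$. Third, linear weights that depend on the design only through distances are shown to gain nothing in rate from a growing $m$. These results sharpen the rate-acceleration theorem of Lin, Li, Wang and Zhu (2019), and determine the order of the number of bandwidths it needs when the design density is rough.

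*Key words and phrases:* Bias reduction, composite estimation, minimax rate, Nadaraya–Watson estimator, rough design.

## 1. Introduction

### 1.1. Motivation and existing methodologies

A combination of estimators can converge faster than any of its components. Lin, Li, Wang and Zhu (2019) gave a general formulation of this effect, the asymptotically weighted least squares (AWLS) method. They view initial estimators as the responses in a pro forma regression
$$\hat\theta_{\tau_k}=\theta+b_n\xi_n(\tau_k)+\epsilon_n(\tau_k),\qquad k=1,\ldots,m, \tag{1.1}$$
and estimate the intercept. Their Theorem 1 states that the term $b_n\xi_n$ is eliminated when $\xi_n$ does not involve $\theta$. Their Theorem 5(1) turns this into a rate for kernel regression with one covariate. If the regression function $r$ and the design density $f$ both have four bounded continuous derivatives, a composite of finitely many Nadaraya–Watson (N–W) estimators has a fourth-order bias. The corresponding squared error is of order $n^{-8/9}$. The choice of $m$ is treated empirically in their Section 2.3.

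Related constructions fall into two groups. The first extrapolates over bandwidths (Schucany and Sommers (1977); Härdle (1986); Cheng et al. (2018)). The second extrapolates over the number of nearest neighbors, or assigns signed weights to the neighbors (Samworth (2012); Okuno and Shimodaira (2020); Demirkaya et al. (2024)). The higher-order results in both groups assume a smooth design density.

Such an assumption is not intrinsic to the regression problem, because local polynomials attain the optimal rate without it (Stone (1980); Fan (1992)). It may, however, be intrinsic to a class of estimators. The closest negative result known to us is that of Cattaneo, Titiunik and Yu (2025). For two covariates and a support with an irregular boundary, they show that distance-based methods cannot beat the uniform rate $n^{-1/4}$. To our knowledge, no earlier work determines how the accuracy of a composite depends jointly on $m$ and the smoothness of $f$.

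### 1.2. The contributions of the proposed method

We replace the covariate in (1.1) by a vector of observed local moments of the design. These covariates can be almost collinear with the intercept, and the slopes must then be estimated from additional initial estimators. In that auxiliary problem, $m$ acts as a sample size. This leads to the following results, under the conditions of Section 2.

1. (*Exact rate*) For a family containing the usual compactly supported kernels, we find the minimax rate for every $m$ above a constant. The lower bound covers nonlinear combinations and all radial kernels.

2. (*Weaker design conditions*) For that family, with $s=4$ and $d=1$, the order $n^{-8/9}$ is attainable from deterministic bandwidths if and only if $m\gtrsim n^{8(3-\gamma)/27}$. Thus a bounded $m$ requires $\gamma\ge3$, whereas a growing $m$ removes the smoothness condition on $f$ altogether.

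3. (*Bandwidth selection*) For that family and $\gamma>0$, sequential selection of the bandwidths is worth exactly a factor $\log n$ in $m$.

4. (*Weight selection*) Linear weights based on distances alone, including the deterministic AWLS weights, cannot improve on the rate for bounded $m$.

5. (*Limiting distribution*) For that family, $\gamma>0$ and integer $s$, a composite with enough bandwidths is asymptotically normal, with a leading bias free of $f$.

The rate of local polynomial estimation is not exceeded. What is determined here is how much of that rate survives composition. Section 2 gives the estimator and its properties, and Section 3 treats two examples. All proofs are in the Supplementary Material that follows.

## 2. A Framework for Composition over Bandwidths

### 2.1. Models and estimations

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where
$$Y=r(X)+e,\qquad X\in[-1,1]^d .$$
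The parameter of interest is $\theta=r(0)$. Write $\mathbf X=(X_1,\ldots,X_n)$ and $\rho_i=\|X_i\|$, with $\|\cdot\|$ the Euclidean norm.

For $\beta>0$, let $\beta_-=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,A)$ consists of the functions on the cube whose partial derivatives of order at most $\beta_-$ are bounded by $A$, and whose derivatives of order $\beta_-$ are $(\beta-\beta_-)$-Hölder with constant $A$. The class $\mathcal H(0,A)$ consists of the measurable functions bounded by $A$. We use the following conditions.

(C1) For given $s>1$, $\gamma\ge0$ and $A>2^d$, we have $r\in\mathcal H(s,A)$, and the density of $X$ satisfies $f\in\mathcal H(\gamma,A)$ and $f\ge1/A$.

(C2) The error $e$ is independent of $X$, with mean zero and variance $\sigma^2>0$.

(C3) The kernel $K$ is a bounded nonnegative function of $\|u\|$, with a positive integral and finite moments of all orders.

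(C4) For some $a>0$ and some integer $\kappa\ge0$, $K(u)=(1-\|u\|^a)^\kappa$ for $\|u\|\le1$, and $K(u)=0$ otherwise.

Condition (C4) implies (C3). It covers the uniform, triangular, Epanechnikov, biweight, triweight and tricube kernels. The constants $c,C>0$ below, including those implied by $\asymp$ and by "large $n$," never depend on $n$, $m$, $r$ or $f$.

The initial estimators are
$$\hat r_h=\frac{\sum_iK(X_i/h)Y_i}{\sum_iK(X_i/h)},$$
with $0/0=0$. Put $b_\alpha=\partial^\alpha r(0)/\alpha!$ and $R(u)=r(u)-\sum_{|\alpha|<s}b_\alpha u^\alpha$, so that $|R(u)|\le C\|u\|^s$. Let $q$ be the number of multi-indices with $|\alpha|<s$. Whenever the denominator is positive,
$$\hat r_h=\theta+\sum_{0<|\alpha|<s}b_\alpha\xi_\alpha(h)+\epsilon(h),\qquad \xi_\alpha(h)=\frac{\sum_iK(X_i/h)X_i^\alpha}{\sum_iK(X_i/h)}, \tag{2.1}$$
where $\epsilon(h)$ is the kernel average of $R(X_i)+e_i$. This is an exact version of (1.1), with observed covariates that do not involve $\theta$. Given the design, $\hat r_h$ determines the sum $\sum_iK(X_i/h)Y_i$. Our estimator is built from such sums in two steps.

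*Step 1 (averaging).* Choose a linear combination $W$ of dilates $K(\cdot/\tau_k)$ such that
$$\int W=1,\qquad \int W(v)v^\alpha dv=0\quad(0<|\alpha|<s). \tag{2.2}$$
By radial symmetry, (2.2) reduces to a Vandermonde system in the $\tau_k^2$, so $\lceil s/2\rceil$ distinct values suffice. When $\gamma=0$, take $W=K/\int K$ instead. For a scale $t>0$, let
$$D=\frac1{nt^d}\sum_iW(X_i/t),\qquad \mathcal D=\{D\ge1/(2A)\}.$$
On $\mathcal D$, define
$$\ell_i=\frac{W(X_i/t)}{nt^dD},\qquad \bar\theta=\sum_i\ell_iY_i,\qquad \bar\xi_\alpha=\sum_i\ell_iX_i^\alpha .$$

*Step 2 (slopes).* Under (C4), differences of kernel sums at nearby bandwidths give the sum of the responses in a thin spherical shell. Place $q$ small cells around the origin, and retain those shells whose design points happen to fall in a single cell. The retained responses yield one average for each cell. Regressing these averages on the corresponding averages of the monomials gives estimators $\hat b_\alpha$. Lemma 1 specifies the cells and shells.

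The composite estimator is
$$\tilde\theta=\bar\theta-\sum_{0<|\alpha|<s}\hat b_\alpha\bar\xi_\alpha\quad\text{on }\mathcal D, \tag{2.3}$$
and $\tilde\theta=0$ otherwise. It equals $\sum_kw_k\hat r_{h_k}$, with weights that depend only on $\mathbf X$. Its form is that of the AWLS estimator (2.3) of Lin et al. (2019), with a vector of covariates. Subtracting pilot slopes times observed covariate imbalances is also familiar from bias-corrected matching (Abadie and Imbens (2011)).

### 2.2. Properties

#### 2.2.1. Convergence rate

Let
$$\mathcal R_n(m)=\inf_{h_1,\ldots,h_m}\ \inf_T\ \sup_{r,f}\ E\{T(\mathbf X,\hat r_{h_1},\ldots,\hat r_{h_m})-\theta\}^2 .$$
Here the bandwidths are deterministic, $T$ is any measurable function, the supremum is over (C1), and the errors are $N(0,\sigma^2)$. Define
$$g=\gamma+1,\qquad h_*=n^{-\frac1{2s+d}},\qquad m_*=n^{\frac{2s(s-g)}{(s-1)(2s+d)}},\qquad \vartheta=\frac{d(s-1)}{s(2g+d)},$$
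and
$$\psi_n(M)=\max\left\{n^{-\frac{2s}{2s+d}},\ n^{-\frac{2g}{2g+d}}M^{-\vartheta}\right\}=h_*^{2s}\max\{1,(m_*/M)^\vartheta\}. \tag{2.4}$$
Finally, let $m_0=\lceil s/2\rceil+2q(\kappa+1)$.

**Theorem 1.** *Under (C1), (C2) and (C4), for large $n$ and all $m\ge m_0$,*
$$\mathcal R_n(m)\asymp\psi_n(m).$$
*The upper bound is attained by (2.3), and does not require normal errors. The lower bound holds for every $m\ge1$. It remains true when the $\hat r_{h_k}$ are replaced by any $m$ linear functions of $(Y_1,\ldots,Y_n)$ whose coefficients depend only on $\rho_1,\ldots,\rho_n$.*

**Remark 1.** The algebraic cancellation in Theorem 1 of Lin et al. (2019) accelerates convergence only if the resulting weights do not inflate the remaining errors. In the design used for our lower bound, the mean of the first coordinate of $X$ on the sphere of radius $\rho$ is a nonzero constant for all $\rho\in[t,1]$. The corresponding covariate in (2.1) then mimics the intercept. Only sampling fluctuations separate the two, and $m$ summaries of those fluctuations determine the slope to order $m^{-(s-1)/(2s)}$. The lower bound uses a single density for each $(n,m)$, so knowing $f$ would not help.

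Now allow each $h_k$ to be a measurable function of $\mathbf X$ and $\hat r_{h_1},\ldots,\hat r_{h_{k-1}}$. Denote the resulting minimax risk by $\mathcal R_n^{\rm seq}(m)$.

**Theorem 2.** *Under (C1), (C2) and (C4) with $\gamma>0$, for large $n$ and all $m\ge m_0$,*
$$\mathcal R^{\rm seq}_n(m)\asymp\psi_n(m\log n).$$
*The upper bound is attained by (2.3), with bandwidths that depend only on $\mathbf X$.*

**Remark 2.** The gain comes from shells that contain about $\log n$ design points, all in nearly the same direction. This is the long-run phenomenon of Erdős and Rényi (1970).

#### 2.2.2. Limiting bias and variance

**Theorem 3.** *Assume (C1), (C2) and (C4) with $\gamma>0$ and integer $s$. Let $r$ and $f$ be fixed, with $r$ being $s$ times continuously differentiable near zero. Fix $\tau>0$ and a finite combination $W$ of dilates of $K$ satisfying (2.2), and put $t=\tau h_*$. If $m\to\infty$ and $m/m_*\to\infty$, then (2.3) can be constructed from at most $m$ deterministic bandwidths so that*
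$$\sqrt{nt^d}\,\big(\tilde\theta-\theta-t^sB_W\big)\xrightarrow{\ d\ }N\!\left(0,\ \frac{\sigma^2\int W^2}{f(0)}\right),\qquad B_W=\sum_{|\alpha|=s}\frac{\partial^\alpha r(0)}{\alpha!}\int W(v)v^\alpha dv .$$

**Remark 3.** The bias and variance constants of any compactly supported, square-integrable radial kernel satisfying (2.2) can be approached arbitrarily closely. Indeed, by (S.3) below, combinations of dilates of $K$ approximate indicators of balls, and hence such a kernel, in $L^2$ with bounded supports. The conditions (2.2) are then restored by adding vanishing multiples of $\lceil s/2\rceil$ fixed dilates.

### 2.3. Choices of $m$ and of the weights

By Theorem 1 and (2.4), the optimal order $h_*^{2s}$ is available from $m\ge m_0$ deterministic bandwidths exactly when $m\gtrsim m_*$. A bounded $m$ therefore suffices if and only if $\gamma\ge s-1$. For $\gamma>0$, sequential selection lowers the threshold to $m_*/\log n$.

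The weights of (2.3) use the directions of the design points, and they can be large. The next theorem shows that the first feature is unavoidable, and so is the second when $d=1$.

**Theorem 4.** *Assume (C1)–(C3) with normal errors, and let $n$ be large.*

(1) *Over the estimators $\sum_i\ell_iY_i$ whose coefficients depend only on $\rho_1,\ldots,\rho_n$, the minimax mean squared error is of order*
$$\psi_n(1)=n^{-\frac{2\min(s,g)}{2\min(s,g)+d}} .$$
*This order is attained by a composite of $\lceil s/2\rceil$ N–W estimators.*

(2) *Let $d=1$, and let $K$ be nonincreasing in $|u|$. There is $c>0$ with the following property. Every estimator $\sum_kw_k\hat r_{h_k}$ whose weights and bandwidths depend only on $\mathbf X$, and which satisfies $\sum_k|w_k|\le cn^{1/(4g+2)}$, has maximal mean squared error at least $c\psi_n(1)$, however many terms it has.*

Our construction uses the values of $s$, $\gamma$ and $A$; adaptation to them is not studied. For the Gaussian kernel, Theorem 4 and the lower bound of Theorem 1 apply, but we do not prove a matching upper bound for growing $m$.

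## 3. Examples

### 3.1. Fourth-order composition with one covariate

Take $d=1$ and $s=4$, as in Theorem 5(1) of Lin et al. (2019), and the Epanechnikov kernel of their simulations. For $m\ge m_0$, Theorem 1 gives
$$\mathcal R_n(m)\asymp\max\left\{n^{-8/9},\ n^{-\frac{2\gamma+2}{2\gamma+3}}\,m^{-\frac{3}{8\gamma+12}}\right\}.$$

| Smoothness $\gamma$ of $f$ | Risk with bounded $m$ | Order of $m$ needed for $n^{-8/9}$ |
|---|---|---|
| $0$ | $n^{-2/3}$ | $n^{8/9}$ |
| $1$ | $n^{-4/5}$ | $n^{16/27}$ |
| $2$ | $n^{-6/7}$ | $n^{8/27}$ |
| $\ge3$ | $n^{-8/9}$ | $1$ |

The deterministic weights of Lin et al. (2019) fall under Theorem 4(1), so they cannot beat the second column for any $m$. Their simulations used a uniform design and showed little sensitivity to $m$, which agrees with the last row.

### 3.2. Nearest neighbor composition

A nearest neighbor average has coefficients that depend only on $\rho_1,\ldots,\rho_n$. The same holds for weighted, multiscale and two-scale nearest neighbor regression estimators whose tuning is deterministic or based on distances. By Theorem 4(1), none of them attains the order $h_*^{2s}$ uniformly over (C1) when $\gamma<s-1$. By Theorem 1, even a nonlinear combination of $m$ such averages, using the whole design, needs $m\gtrsim m_*$.

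## Supplementary Material

### S1. Two lemmas

**Lemma 1.** *Assume (C1), (C2) and (C4). Fix $C_0>0$ and $\varepsilon\in(0,1]$. Let $m'\ge2q(\kappa+1)$, $1\le M\le h_*^{-2s}$ and $\lambda=M^{-1/(2s)}$. Suppose that either*

(i) *$M\le C_0m'$, or*

(ii) *$M\le C_0m'\log n$ and $M\le h_*^{-2s(1-\varepsilon)}$.*

*For large $n$, there are linear combinations $\hat b_\alpha$ of at most $m'$ N–W estimators, with coefficients depending on $\mathbf X$, such that $v_\alpha=E\{(\hat b_\alpha-b_\alpha)^2\mid\mathbf X\}$ satisfies*
$$v_\alpha\le C,\qquad Ev_\alpha\le C\lambda^{2(s-|\alpha|)}\qquad(|\alpha|<s). \tag{S.1}$$
*The bandwidths are deterministic in case (i), and depend only on $\mathbf X$ in case (ii). The constants may depend on $C_0$ and $\varepsilon$.*

**Proof.** *Cells.* Choose $z_1,\ldots,z_q$ with $1/4<\|z_j\|<1/2$ such that the matrix $(z_j^\alpha)_{j\le q,|\alpha|<s}$ is invertible. This is possible because a nonzero polynomial cannot vanish on an open set. Choose $\eta\in(0,1/2)$ so small that the inverse exists and stays bounded when each row $j$ is replaced by any average of rows $(v^\alpha)$ with $\|v-z_j\|\le2\eta$. Define
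$$\mathcal A_j=\{u:\|z_j\|\lambda<\|u\|\le(\|z_j\|+\eta)\lambda\},\qquad \mathcal C_j=\Big\{u\ne0:\Big\|\frac u{\|u\|}-\frac{z_j}{\|z_j\|}\Big\|\le\eta\Big\}.$$
Every $u$ in the cell $\mathcal A_j\cap\mathcal C_j$ satisfies $\|u/\lambda-z_j\|\le2\eta$.

*Shells.* Put $L=1$ in case (i), and $L=\lceil c_0\log n\rceil$ in case (ii), with $c_0$ chosen below. Note that $n\lambda^d\ge M$, and that $n\lambda^d\ge n^\varepsilon M$ in case (ii). Divide each $\mathcal A_j$ into $J=\lceil n\lambda^d/L\rceil$ concentric shells of equal volume. That volume is of order $L/n$.

Call a shell of $\mathcal A_j$ *good* if it contains exactly $L$ design points, all in $\mathcal C_j$. Let $p_2$ be the probability that $X$ lies in the shell, and $p_1$ the probability that it lies in the part within $\mathcal C_j$. Both are of order $L/n$. Hence, for large $n$,
$$P(\text{good})=\binom nLp_1^L(1-p_2)^{n-L}\ge(np_1/L)^Le^{-2np_2}\ge e^{-C_1L},$$
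where $C_1$ does not depend on $c_0$.

Let $G$ count the good shells among $J'$ prescribed shells of $\mathcal A_j$. Replacing one design point changes $G$ by at most two. It leaves $G$ unchanged unless the old or the new point lies in one of these shells. The Efron–Stein inequality (Boucheron, Lugosi and Massart (2013, Theorem 3.1)) therefore gives $\operatorname{Var}G\le CJ'L$. By Chebyshev's inequality,
$$P\big(G<\tfrac12J'e^{-C_1L}\big)\le CLe^{2C_1L}/J' . \tag{S.2}$$
Let $k_1=\lfloor m'/\{2q(\kappa+1)\}\rfloor$, so that $k_1\ge cm'$.

In case (i), prescribe the first $J'=\min(k_1,J)\ge cM$ shells of each annulus, and retain the good ones. By (S.2), each annulus supplies at least $cM$ points, except with probability $C/M$.

In case (ii), take $J'=J\ge n^\varepsilon M/L$ and $c_0=\varepsilon/(4C_1)$. For large $n$, we have $\frac12Je^{-C_1L}\ge\lceil M\rceil$, and the right side of (S.2) is at most $C/M$. Retain the first $\min(k_1,\lceil M\rceil)$ good shells of each annulus. Except with probability $C/M$, they again supply at least $cM$ points.

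*Recovering the shell sums.* For a radius $x$ and $\delta>0$, put $y_l=x^a+l\delta$. Since $y^\kappa K(u/y^{1/a})=(y-\|u\|^a)^\kappa$ for $\|u\|^a\le y$, the classical differencing identity for truncated powers gives
$$\frac1{\kappa!\,\delta^\kappa}\sum_{l=0}^\kappa(-1)^{\kappa-l}\binom\kappa l y_l^\kappa K(u/y_l^{1/a})=\begin{cases}1,&\|u\|\le x,\\0,&\|u\|^a>y_\kappa.\end{cases} \tag{S.3}$$
In between, the left side is bounded uniformly in $\delta$.

Choose $\delta$ so small that these transition regions, over all shell boundaries $x$, have total volume at most $n^{-2}$. They then contain no design point, except with probability $A/n\le A/M$. Outside that event, $2(\kappa+1)$ kernel sums give the sum of the responses in any one shell. At most $2(\kappa+1)qk_1\le m'$ bandwidths are used.

*Regression.* Let $\mathcal G$ be the event that none of the above exceptions occurs. It depends only on $\mathbf X$, and $P(\mathcal G^c)\le C/M=C\lambda^{2s}$. Off $\mathcal G$, set $\hat b_\alpha=0$, so that $v_\alpha\le A^2$.

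On $\mathcal G$, let $I_j$ index the points retained in $\mathcal A_j$, and solve
$$\frac1{|I_j|}\sum_{i\in I_j}Y_i=\sum_{|\alpha|<s}\hat b_\alpha\lambda^{|\alpha|}\,\frac1{|I_j|}\sum_{i\in I_j}(X_i/\lambda)^\alpha,\qquad j=1,\ldots,q .$$
The true $b_\alpha$ satisfy these equations up to errors whose conditional mean squares are at most $C\lambda^{2s}+C/M\le C\lambda^{2s}$. The matrix of the system, in the unknowns $\hat b_\alpha\lambda^{|\alpha|}$, has a bounded inverse. Thus $v_\alpha\le C\lambda^{2(s-|\alpha|)}$ on $\mathcal G$, and (S.1) follows. $\square$

**Lemma 2.** *Assume (C1)–(C3). Let $t$ be sufficiently small, with $nt^d\ge1$ and $t\le\lambda\le1$, and let (S.1) hold. Then $P(\mathcal D^c)\le C/(nt^d)$. On $\mathcal D$,*
$$\tilde\theta-\theta=\sum_i\ell_ie_i+\sum_i\ell_iR(X_i)+\Delta,\qquad \Delta=\sum_{0<|\alpha|<s}(b_\alpha-\hat b_\alpha)\bar\xi_\alpha . \tag{S.4}$$
*Moreover,*
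$$E(\Delta^21_{\mathcal D})\le C\Big\{\lambda^{2(s-1)}t^{2g}+\lambda^{2(s-s_-)}t^{2s}+\frac{t^2}{nt^d}\Big\}, \tag{S.5}$$
$$E(\tilde\theta-\theta)^2\le C\Big\{\lambda^{2(s-1)}t^{2g}+t^{2s}+\frac1{nt^d}\Big\}. \tag{S.6}$$

**Proof.** Let $U_\alpha=(nt^d)^{-1}\sum_iW(X_i/t)X_i^\alpha$, so that $D=U_0$ and $\bar\xi_\alpha=U_\alpha/D$. Extend $f$ by zero outside the cube. Then
$$EU_\alpha=t^{|\alpha|}\int W(v)v^\alpha f(tv)\,dv,\qquad \operatorname{Var}U_\alpha\le\frac{Ct^{2|\alpha|}}{nt^d}.$$

Suppose $\gamma>0$. On all of $\mathbb R^d$, $f(u)$ differs from its Taylor polynomial of degree $\gamma_-$ at zero by at most $C\|u\|^\gamma$. Insert this polynomial in $EU_\alpha$, with $\alpha\ne0$. Terms of total degree below $s$ vanish by (2.2), and the others are $O(t^s)$. Consequently,
$$|EU_\alpha|\le C(t^{|\alpha|+\gamma}+t^s)\qquad(0<|\alpha|<s). \tag{S.7}$$
Also $ED=f(0)+O(t^{\min(\gamma,1)})$.

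If $\gamma=0$, then (S.7) is immediate, and $W\ge0$ gives $ED\ge\{1-o(1)\}/A$. In both cases $ED\ge3/(4A)$ for small $t$, and Chebyshev's inequality bounds $P(\mathcal D^c)$.

Identity (S.4) follows from $\sum_i\ell_i=1$. Conditioning on $\mathbf X$ and using (S.1), we obtain
$$E(\Delta^21_{\mathcal D})\le C\sum_{0<|\alpha|<s}E(v_\alpha U_\alpha^2)\le C\sum_{0<|\alpha|<s}\big\{\lambda^{2(s-|\alpha|)}(EU_\alpha)^2+\operatorname{Var}U_\alpha\big\}.$$
Since $t\le\lambda$, we have $\lambda^{s-|\alpha|}t^{|\alpha|}\le\lambda^{s-1}t$. Together with (S.7), this proves (S.5).

On $\mathcal D$, the first sum in (S.4) has mean square at most $C/(nt^d)$. The second is bounded in absolute value by
$$Ct^s(nt^d)^{-1}\sum_i|W(X_i/t)|\,\|X_i/t\|^s,$$
whose mean square is at most $Ct^{2s}$. The event $\mathcal D^c$ contributes at most $A^2P(\mathcal D^c)$. This proves (S.6). $\square$

### S2. Upper bounds in Theorems 1, 2 and 4

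Make the following choices, with $m'=m-\lceil s/2\rceil\ge cm$ in the first two.

- For Theorem 1, take $M=\min\{m,\max(m_*,1)\}$ and use Lemma 1(i).
- For Theorem 2, take $M=\min\{m\log n,\max(m_*,1)\}$ and use Lemma 1(ii) with $\varepsilon=\min\{1,\gamma/(s-1)\}$.
- For Theorem 4(1), take $M=1$ and $\hat b_\alpha=0$. Then (S.1) holds with $\lambda=1$, and the coefficients of $\tilde\theta$ depend only on the distances.

The restrictions on $M$ in Lemma 1 hold because $m_*=h_*^{-2s\{1-\gamma/(s-1)\}}$. In each case, put
$$\lambda=M^{-1/(2s)},\qquad t=\min\big\{h_*,\ (n\lambda^{2(s-1)})^{-1/(2g+d)}\big\}.$$
Then $t\le h_*\le\lambda$. Each term in (S.6) is at most $1/(nt^d)$, and $1/(nt^d)=\psi_n(M)\le1$. By (2.4), $\psi_n(M)$ equals $\psi_n(m)$, $\psi_n(m\log n)$ and $\psi_n(1)$ in the three cases, respectively. $\square$

### S3. Lower bounds in Theorems 1, 2 and 4

We use the following two-point bound (Tsybakov (2009, Theorem 2.2)). If two laws have Kullback–Leibler divergence $\mathrm{KL}$, and their parameters differ by $\theta_1$, then every estimator has mean squared error at least $\theta_1^2e^{-\mathrm{KL}}/16$ under one of them.

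Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Under the uniform design, compare $r=0$ with $r(u)=ch_*^s\phi(\|u\|/h_*)$. The divergence for the full data is bounded, which gives the classical lower bound $ch_*^{2s}$ for all estimators.

It remains to treat $1\le M\le m_*$. Here $M=m$ in Theorem 1, $M=m\log n$ in Theorem 2, and $M=1$ in Theorem 4.

*A design that hides the intercept.* Put
$$\lambda=M^{-1/(2s)},\qquad t=(n\lambda^{2(s-1)})^{-1/(2g+d)} .$$
From $M\le m_*$ we get $t\le h_*\le\lambda\le1$. Let $\Gamma(v)=\{1-\phi(\|v\|)\}v_1/\|v\|^2$. This function is odd and smooth, and it is bounded together with its derivatives of every order. Define
$$f_1(u)=2^{-d}\{1-c_1t^\gamma\Gamma(u/t)\},\qquad r_1(u)=c_2\lambda^{s-1}\big(u_1+c_1t^g/d\big)\,\phi(\|u\|/\lambda).$$
By oddness, $f_1$ integrates to one on the cube. By scaling, and because $t^g\le\lambda$, the pair $(r_1,f_1)$ satisfies (C1) for small fixed $c_1,c_2\in(0,1]$. Its parameter $\theta_1=r_1(0)=c_1c_2\lambda^{s-1}t^g/d$ satisfies
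$$nt^d\theta_1^2=(c_1c_2/d)^2,\qquad\text{and hence}\qquad \theta_1^2=(c_1c_2/d)^2\psi_n(M). \tag{S.8}$$

Under $f_1$, the distance $\|X\|$ has the same law as under the uniform design. The average of $u_1^2$ over the sphere of radius $\rho$ is $\rho^2/d$. Therefore, for $\rho\le1$, the first coordinate $X^{(1)}$ of $X$ satisfies
$$E\big(X^{(1)}\mid\|X\|=\rho\big)=-c_1t^g\{1-\phi(\rho/t)\}/d .$$
It follows that
$$\mu_i:=E\{r_1(X_i)\mid\rho_i\}=\theta_1\phi(\rho_i/t)\phi(\rho_i/\lambda),$$
which vanishes for $\rho_i\ge t$.

Write $(r_1(X_i))_{i\le n}=\mu+\zeta$. Given all the distances, the $\zeta_i$ are independent and centered. By (S.8) and the form of $r_1$,
$$E\|\mu\|^2\le nt^d\theta_1^2\le1,\qquad |\zeta_i|\le2\lambda^s,\qquad \operatorname{Var}(\zeta_i\mid\rho_i)\le\lambda^{2(s-1)}\rho_i^2 . \tag{S.9}$$

*Theorem 1.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $m$ coefficient vectors. It has rank at most $m$ and depends only on the distances. Given $\mathbf X$, the initial estimators are functions of $\Pi(Y_1,\ldots,Y_n)^T$. Hence the divergence between their joint laws with $\mathbf X$, under $(0,f_1)$ and $(r_1,f_1)$, satisfies
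$$\mathrm{KL}\le\frac{E\|\Pi(\mu+\zeta)\|^2}{2\sigma^2}\le\frac{1+E\|\Pi\zeta\|^2}{\sigma^2}. \tag{S.10}$$
Conditioning on the distances gives
$$E\|\Pi\zeta\|^2=E\sum_i\Pi_{ii}\operatorname{Var}(\zeta_i\mid\rho_i)\le4m\lambda^{2s}=4 .$$
The two-point bound and (S.8) give the result.

*Theorem 2.* Orthonormalize the coefficient vectors in the order in which they are chosen, discarding those that lie in the span of earlier ones. Each resulting unit vector $o_k$ is determined by $\mathbf X$ and the preceding outputs. Given these, the Gaussian noise orthogonal to the preceding vectors retains its original law. The new observation $o_k^T(Y_1,\ldots,Y_n)^T$ therefore has variance $\sigma^2$, and mean $0$ or $o_k^T(\mu+\zeta)$ under the two hypotheses. By the chain rule for divergences, (S.10) still holds, with $\Pi$ the projection onto the final span.

Order the observations by distance. Under (C4), any $m$ bandwidths divide the indices into at most $m$ intervals, followed by a final interval on which all coefficient vectors vanish. On each of the former intervals, every coefficient vector is a polynomial of degree at most $\kappa$ in $\rho_i^a$. For an interval $I$, let $\Pi_I$ project onto such polynomials supported on $I$. Whatever bandwidths are chosen,
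$$\|\Pi\zeta\|^2\le m\max_I\|\Pi_I\zeta\|^2 .$$

Given the distances, orthonormal bases for the ranges of all the $\Pi_I$ contain at most $(\kappa+1)n^2$ vectors $o$. By (S.9) and Hoeffding's inequality, each satisfies
$$P(|o^T\zeta|>x\mid\rho_1,\ldots,\rho_n)\le2\exp\{-x^2/(8\lambda^{2s})\}.$$
A union bound and integration yield $E\|\Pi\zeta\|^2\le Cm\lambda^{2s}\log n=C$. The two-point bound applies as before.

*Theorem 4(1).* Now $\lambda=1$. For every real $x$, minimizing a quadratic gives
$$\inf_{\ell\in\mathbb R^n}\{(\ell^T\mu-x)^2+\sigma^2\|\ell\|^2\}=\frac{x^2\sigma^2}{\sigma^2+\|\mu\|^2}. \tag{S.11}$$
Let $\ell$ depend only on the distances. Given the distances, $\sum_i\ell_iY_i$ has mean $\ell^T\mu$ and variance at least $\sigma^2\|\ell\|^2$ under $(r_1,f_1)$. By (S.11), (S.9) and Jensen's inequality, its risk is at least $\theta_1^2\sigma^2/(\sigma^2+1)$.

*Theorem 4(2).* Again $\lambda=1$, and we order the observations by distance. Since $K$ is nonnegative and nonincreasing, each N–W coefficient vector is either zero or a convex combination of the coefficient vectors of nearest neighbor averages. If $\sum_k|w_k|\le\Lambda$, the coefficient vector $\ell$ of the composite therefore satisfies
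$$|\ell^T\zeta|\le\Lambda Z,\qquad Z=\max_{k\le n}\Big|\frac1k\sum_{i\le k}\zeta_{(i)}\Big| .$$

The inequality of Hájek and Rényi (1955) states that $P(Z>x)\le x^{-2}\sum_i\operatorname{Var}(\zeta_{(i)})/i^2$ for independent centered summands. We apply it conditionally on the distances. These are uniform on $[0,1]$, so $E\rho_{(i)}^2\le2i^2/n^2$. By (S.9), we obtain $P(Z>x)\le2/(nx^2)$.

Suppose that $\Lambda\le\theta_1\sqrt{n/32}$. By (S.8), this threshold is a constant multiple of $n^{1/(4g+2)}$. Then $|\ell^T\zeta|\le\theta_1/2$ with probability at least $3/4$. Also $\|\mu\|^2\le4$ with probability at least $3/4$. On the intersection of these events, apply (S.11) with $x=\theta_1-\ell^T\zeta$. The risk given $\mathbf X$ is then at least $\theta_1^2\sigma^2/\{4(\sigma^2+4)\}$, and (S.8) completes the proof. $\square$

### S4. Proof of Theorem 3

Since $\gamma>0$, we have $m_*=o(h_*^{-2s})$. We may therefore choose $M\le m$ such that $M\to\infty$, $M/m_*\to\infty$ and $M=o(h_*^{-2s})$. Apply Lemma 1(i) to the bandwidths not used by $W$. Then $\lambda\to0$, $t\le\lambda$ for large $n$, and
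$$\lambda^{2(s-1)}=o\big(m_*^{-(s-1)/s}\big)=o\big(h_*^{2(s-g)}\big).$$
By (S.5), $\Delta1_{\mathcal D}=o_p(t^s)$. Moreover, $P(\mathcal D)\to1$ and $D\to f(0)$ in probability.

By Taylor's theorem, $R(u)=\sum_{|\alpha|=s}b_\alpha u^\alpha+o(\|u\|^s)$. Dominated convergence for the means, together with variance bounds of order $1/(nt^d)$, gives
$$t^{-s}\sum_i\ell_iR(X_i)\to B_W,\qquad nt^d\sum_i\ell_i^2\to\frac{\int W^2}{f(0)}$$
in probability. Finally, $\max_i\ell_i^2/\sum_i\ell_i^2=O_p\{1/(nt^d)\}$. The Lindeberg theorem thus applies to $\sum_i\ell_ie_i$, conditionally on $\mathbf X$. Since $\sqrt{nt^d}\,t^s$ is constant, the assertion follows from (S.4). $\square$
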